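\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\DeclareMathAlphabet\mathbfcal{OMS}{cmsy}{b}{n}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\tA}{\mathbfcal{A}}
\newcommand{\tB}{\mathbfcal{B}}
\newcommand{\tE}{\mathbfcal{E}}
\newcommand{\tL}{\mathbfcal{L}}
\newcommand{\tW}{\mathbfcal{W}}
\newcommand{\tX}{\mathbfcal{X}}
\newcommand{\tZ}{\mathbfcal{Z}}
\newcommand{\hL}{\widehat{\tL}}
\newcommand{\wL}{\widetilde{\tL}}
\newcommand{\hX}{\widehat{\tX}}
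\newcommand{\mM}{\mathbf{M}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\setS}{\mathbb{S}}
\newcommand{\miss}{\setS_{miss}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\pt}{\mathrm{pt}}
\newcommand{\fn}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}
\newcommand{\du}[1]{\|#1\|_{\diamond}^{*}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf The Computational Limit of\\ Conformalized Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction can attach intervals to any tensor completion algorithm, provided that one corrects for the way entries go missing. When the missing propensity is an unknown low-rank tensor, the available guarantee assumes independent missingness and the global optimum of a nonconvex likelihood. In this paper, we determine what is achievable in polynomial time. Let about $m$ entries of an arbitrary order-$K$ tensor of side $d$ be observed through an unknown low-rank Ising mask at any fixed temperature. We give a polynomial-time procedure whose realized coverage error is $d^{K/2}/m$, up to logarithms. When a constant fraction of the tensor is observed, this rate cannot be improved even if the law of the mask is known. We then show that the exponent is optimal at every sampling density: unconditionally for matrices, and among polynomial-time procedures for $K\ge3$ under the noisy XOR conjecture. The lower bound applies to arbitrary prediction intervals and to instances where completion itself is trivial. Thus about $d$ entries suffice to calibrate intervals, while, under the conjecture, about $d^{K/2}$ are necessary and sufficient to do so efficiently.
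\end{abstract}

\section{Introduction}\label{sec:intro}
Partially observed tensors arise in recommender systems, imaging and remote sensing, and many algorithms can impute their missing entries. A user also needs to know how far the imputed values may be from the truth. Model-based inference answers this question when the data are a low-rank signal plus noise and the sampling is uniform \citep{maxia}.

Conformal prediction \citep{vovk,tibshirani} moves all assumptions from the data to the \emph{mask}, the binary tensor that records which entries are observed. \citet{gui} reweight held-out entries of a matrix by their estimated odds of being missing. For a densely observed $d\times d$ matrix with independent missingness and low-rank log-odds, they bound the coverage shortfall by $O(d^{-1/4})$. \citet{sunchen} extend the method to order-$K$ tensors and introduce a low-rank Ising model for locally dependent masks. At fixed rank they prove a shortfall of $O(d^{-(K-1)/2})$. Their theorem requires the interactions to vanish, and it concerns the global optimum of a nonconvex likelihood, which their Riemannian algorithm is not known to reach. They leave open both the dependent case and the choice of the interaction function.

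It is therefore unclear how accurately any efficient algorithm can calibrate intervals in this model. In this paper, we show that with about $m$ observed entries and fixed rank the answer is
\[
\min\{1,\ d^{K/2}/m\},
\]
up to factors $d^{o(1)}$. The statement has three parts.
\begin{enumerate}
\item A polynomial-time procedure attains this error, up to logarithms, for every data tensor and every completion algorithm (Theorem~\ref{thm:upper}). It works at any fixed temperature, does not need the interaction function, and makes no incoherence or signal strength assumption. Under dense sampling the two rates above improve to $d^{-1}$ and $d^{-K/2}$, and they now bound the realized coverage error on both sides.
\item No procedure does better for matrices. For $K\ge3$, no polynomial-time procedure does polynomially better unless the noisy XOR conjecture fails (Theorem~\ref{thm:lower}). This remains true if the intervals may be $d^K$ times longer than necessary.
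\item Exhaustive search attains $m^{-1/2}+d/m$, up to logarithms (Proposition~\ref{prop:search}). So the barrier for $K\ge3$ is computational, and it is present at every polynomial sampling rate strictly between $d$ and $d^K$.
\end{enumerate}

The key insight is that a single semidefinite norm can control two errors, and that the bias of a suitable calibrator is their product. The first error is that of the estimated log-odds. We control it by alternating a proximal step with a low-rank retraction, which converges from the zero tensor in $O(\log\log d)$ rounds. The second is the imbalance of the coverage indicators in low-rank directions. A convex program makes it small even though the indicators have no structure. Each error has relative size $(d^{K/2}/m)^{1/2}$.

Several ingredients come from earlier work. Our estimator is an augmented inverse propensity estimator \citep{rrz}, a form used for conformal calibration by \citet{yang}. The idea of choosing the augmentation by a convex balancing program, so that no outcome model is needed, is due to \citet{wangshah}, who treat sparse logistic propensities and independent data. \citet{group} showed that first-order coverage bounds can be loose. The norm is a small relaxation of the kind introduced for tensor completion by \citet{barak}, who also connected the threshold $d^{K/2}$ to random XOR. \citet{foster} obtained fast rates from such relaxations for third-order tensors under square loss and independent sampling. To handle dependence we use the coding sets of \citet{besag}.

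Other related results address different questions. \citet{dagan} and \citet{paschalidis} estimate Ising models from one sample. The latter allow a low-rank field and analyze a global optimum under Dobrushin's condition. \citet{lunde} treat complex missingness in exchangeable arrays, whereas our data tensor is fixed. \citet{maxia} and \citet{verchand} study computational gaps for parametric inference with missing data. We are not aware of an earlier computational lower bound for calibrating a given completion.

The paper is organized as follows. Section~\ref{sec:method} defines the calibration task and the mask model. Section~\ref{sec:algorithm} describes the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. The supplementary material contains the proofs and the technical lemmas.

\subsection{Notation}
Let $K\ge2$, $\setS=[d_1]\times\cdots\times[d_K]$, and
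\[
n=\textstyle\prod_k d_k\ge8,\qquad \bar d=\sum_kd_k,\qquad D=\max\{\sqrt n,d_1,\ldots,d_K\}.
\]
For a cubical tensor, $D=d^{K/2}$. Products and functions of tensors are taken entrywise. We write $\fn{\cdot}$ and $\|\cdot\|_\infty$ for the Frobenius norm and the max-norm, and $\|\cdot\|$ for the matrix operator norm. For $\Omega\subset\setS$, the indicator tensor is $\one_\Omega$, and $\|\tA\|_\Omega=\fn{\one_\Omega\tA}$. A tensor has tensor-train (TT) rank at most $r$ if each of its reshapings into a $(d_1\cdots d_k)\times(d_{k+1}\cdots d_K)$ matrix has rank at most $r$ \citep{oseledets}. We take $1\le r\le n$. Positive constants $c,C,C_0$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$ and on the parameters $q,w,\xi$ introduced below. In the lower bound they may also depend on $\alpha$.

\section{Method}\label{sec:method}
Let $\tX\in\mathbb R^{\setS}$ be a fixed, arbitrary tensor. The mask $\tW\in\{0,1\}^{\setS}$ is random, and $\tX_s$ is observed when $\tW_s=1$. We write $\miss=\{s:\tW_s=0\}$. The data may be related to the law of the mask in any way.

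\subsection{Calibration of Conformal Intervals}
Each observed entry joins the training set $\setS_{tr}$ independently with probability $q\in(0,1)$. An arbitrary algorithm computes a completion $\hX$ from the training entries alone. If it is randomized, we condition on its seed. The non-conformity scores are $R_s=|\tX_s-\hX_s|$. Their distribution over the missing entries, and its quantiles, are
\[
G(\tau)=\frac{1}{|\miss|}\sum_{s\in\miss}\one\{R_s\le\tau\},\qquad q^*(u)=\min\{\tau\ge0:G(\tau)\ge u\}.
\]
We set $\min\emptyset=\infty$, and $G\equiv1$ if nothing is missing. The intervals $\hX_s\pm\tau$ have realized coverage $G(\tau)$, so an oracle would use the half-length $q^*(1-\alpha)$.

\begin{definition}\label{def:cal}
Intervals $(C_s)_{s\in\miss}$ are \emph{$\Delta$-calibrated with inflation $\Gamma$} if they cover at least a fraction $1-\alpha-\Delta$ of the missing entries and their mean half-length is at most $\Gamma q^*(1-\alpha+\Delta)$.
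\end{definition}

We will estimate $G$ by a right-continuous step function $\widehat G$ and put
\begin{equation}\label{eq:qhat}
\widehat q=\min\{\tau\ge0:\widehat G(\tau)\ge1-\alpha\},\qquad \Err=\sup_{\tau\ge0}|\widehat G(\tau)-G(\tau)|.
\end{equation}

\begin{proposition}\label{prop:cdf}
For all $\alpha\in(0,1)$ simultaneously, the intervals $\hX_s\pm\widehat q$ are $\Err$-calibrated with inflation $1$. If the scores are distinct, then $|G(\widehat q)-(1-\alpha)|\le\Err+1/|\miss|$.
\end{proposition}

\subsection{Missing Propensity Model}
Fix a range $w\ge1$ and a symmetric set of offsets $\mathbb O\subset\{-w,\ldots,w\}^K\setminus\{0\}$. The neighbors of $s$ are the sites $s+o\in\setS$ with $o\in\mathbb O$. A \emph{pattern} is a vector $\sigma\in\{0,1\}^{\mathbb O}$, and $|\sigma|$ is its number of ones.

\begin{definition}\label{def:model}
Let $\rho\in(0,1]$ and $\xi\ge1$. A strictly positive law of $\tW$ belongs to $\mathcal P(\rho,r,\xi)$ if there are tensors $\tL^\sigma$, each with TT-rank at most $r$ and $\|\tL^\sigma\|_\infty\le\xi$, such that
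\begin{equation}\label{eq:model}
\frac{\Prob(\tW_s=1\mid\tW_{-s})}{\Prob(\tW_s=0\mid\tW_{-s})}=\rho\exp(\tL^\sigma_s)
\end{equation}
whenever $\sigma_o=\tW_{s+o}$ for all neighbors $s+o$ of $s$.
\end{definition}

We put $m=\rho n$. The expected number of observed entries is then of order $m$.

\begin{example}[Bernoulli Model]
If $\tL^\sigma$ does not depend on $\sigma$, the entries are observed independently with low-rank log-odds.
\end{example}

\begin{example}[Ising Model]\label{ex:ising}
The model of \citet{sunchen} has a bounded parameter $\tB$ of TT-rank $r_0$, a symmetric interaction function $g$ and a field function $h$. It satisfies \eqref{eq:model} with $\rho=1$ and
\[
\tL^\sigma_s=2h(\tB_s)+2\sum_{o:\,s+o\in\setS}g(\tB_s,\tB_{s+o})(2\sigma_o-1).
\]
Shifting with zero padding does not increase the TT-rank, and the TT-rank is subadditive and submultiplicative under entrywise operations. Hence, for polynomial $g$ and $h$, the rank $r$ is bounded in terms of $r_0$, $|\mathbb O|$ and the degrees. Their main choice $g(x,y)=\beta xy$, $h(x)=x/2$ gives $r\le r_0+|\mathbb O|r_0^2$. Every fixed $\beta$ is allowed, so the mask may have long-range order.
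\end{example}

\section{Estimating Algorithm}\label{sec:algorithm}
The algorithm uses $\rho$, $\mathbb O$, and upper bounds $r$ and $\xi$. Knowing $\rho$ within a constant factor is enough, since the discrepancy can be absorbed into $\tL^\sigma$.

\subsection{Stratified Pseudo-likelihood Framework}\label{subsec:strata}
For each pair $(s,o)$ with $s+o\notin\setS$, draw an independent dummy spin with odds $\rho$. Together with the neighbors of $s$ in the full mask, the dummies give every site a complete pattern $\sigma(s)$. Also draw independent labels $J_s$, uniform on $\{1,2,3\}$. Color each site by its coordinates modulo $3w+1$. A color class $\setS'$ and a pattern $\sigma$ define a \emph{stratum} and its three folds,
\[
\Omega=\{s\in\setS'\setminus\setS_{tr}:\sigma(s)=\sigma\},\qquad\Omega_j=\{s\in\Omega:J_s=j\}.
\]
There are $O(1)$ strata, and they partition $\setS\setminus\setS_{tr}$. Within a stratum all tensors are indexed by $\setS'$, and $\tL$ is the restriction of $\tL^\sigma$. Put
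\[
\lambda=(1-q)\rho,\quad \omega=e^{-\tL},\quad\pi=\frac{\lambda}{\lambda+\omega},\quad\kappa=\rho^{|\sigma|+1},\quad\psi=\sqrt{\kappa D}\,\log^{3/2}n.
\]
Here $\pi_s$ is the probability that a site of $\Omega$ is observed, and $\kappa$ is the order of the density of such sites (Lemma~\ref{lem:indep}). We call the stratum \emph{rare} if $\kappa D<1$. The negative log-pseudo-likelihood of the first fold is the convex function
\[
\ell(\tA)=\sum_{s\in\Omega_1}\bigl[\log(1+\lambda e^{\tA_s})-\tW_s\tA_s\bigr].
\]

We next define the norm. Let $k$ be the first index with $d_1\cdots d_k>\sqrt n$. Merge the modes before $k$, and merge the modes after $k$. Since $\setS'$ is a product set, a tensor on $\setS'$ becomes a $D_1\times D_2\times D_3$ array with every $D_i\le D$ and $D_1D_2D_3\le n$. The first and third unfoldings of $\tL$ have rank at most $r$. Let $\mathbf A$ be the $(D_1D_3)\times D_2$ matrix with entries $\mathbf A_{(i,l),j}=\tA_{ijl}$. The partial transpose of a $(D_1D_3)\times(D_1D_3)$ matrix is $\mM^{\pt}_{(i,l),(i',l')}=\mM_{(i,l'),(i',l)}$. Define
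\begin{equation}\label{eq:norm}
\dn{\tA}=\min\left\{\frac{\tr\mM+\tr\mQ}{2}:\ \begin{pmatrix}\mM&\mathbf A\\\mathbf A^\top&\mQ\end{pmatrix}\succeq0,\ \ \mM^{\pt}\succeq0\right\},
\end{equation}
and let $\du{\cdot}$ be the dual norm. Without its last constraint, \eqref{eq:norm} is the nuclear norm of $\mathbf A$. That constraint is the separability test of \citet{peres}, whose behavior on random matrices was studied by \citet{aubrun}.

\subsection{Debiased Calibration Algorithm}
For a stratum that is not rare, three steps estimate the count
\[
F(\tau)=\sum_{s\in\Omega_3}(1-\tW_s)f_s,\qquad f_s=\one\{R_s\le\tau\}.
\]
Every minimization is carried out by a deterministic solver, to additive accuracy $1$ in the objective.

\textit{\underline{Step I: Proximal Fit and Retraction.}} Let $\Lambda=C_0\psi$ for a sufficiently large constant $C_0\ge1$. Starting from $\wL_0=0$, repeat $\lceil\log_2\log_2n\rceil$ times
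\begin{equation}\label{eq:prox}
\hL_{i+1}=\argmin_{\|\tA\|_\infty\le\xi}\ \ell(\tA)+\Lambda\dn{\tA-\wL_i},\qquad\wL_{i+1}=\Pi_r(\hL_{i+1}).
\end{equation}
The retraction $\Pi_r$ projects modes 1 and 3 onto the top $r$ left singular vectors of the corresponding unfoldings of its argument \citep{hosvd}. Call the last iterates $\hL$ and $\wL$. The first is bounded and the second has low rank. We use both, through
\[
\widehat\omega=e^{-\hL},\qquad\widehat\pi=\frac{\lambda}{\lambda+\widehat\omega},\qquad\widetilde\omega=\widehat\omega\,(1+\hL-\wL).
\]

\textit{\underline{Step II: Balancing.}} Choose a surrogate for $f$ on the third fold by matching it to the observed part of the second fold:
\begin{equation}\label{eq:balance}
\widehat\mu=\argmin_{\mu\in[0,e^{2\xi}]^{\Omega_3}}\du{\tZ(\mu)},\qquad\tZ(\mu)=\widehat\omega\,\bigl(\widehat\pi\mu\one_{\Omega_3}-\tW f\one_{\Omega_2}\bigr).
\end{equation}

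\textit{\underline{Step III: Debiased Count.}} Return
\begin{equation}\label{eq:count}
\widehat F(\tau)=\sum_{s\in\Omega_3}\Bigl[(1-\tW_s)\widehat\mu_s+\lambda^{-1}\tW_s\,\widetilde\omega_s\,(f_s-\widehat\mu_s)\Bigr].
\end{equation}
Both \eqref{eq:balance} and \eqref{eq:count} use $f$ at observed sites only. Algorithm~\ref{alg} assembles the counts.

\begin{algorithm}[htb]
\caption{Debiased Conformalized Tensor Completion}\label{alg}
\begin{algorithmic}
\State Draw $\setS_{tr}$, compute $\hX$ and the observed scores, and form the strata.
\For{each stratum that is not rare, and each cyclic rotation of the three folds}
\State Run Step I.
\State Run Steps II and III for $\tau=0$ and for each observed score $\tau$.
\EndFor
\State Let $\widehat G$ be the sum of the step functions $\widehat F$, divided by $|\miss|$ and clipped to $[0,1]$. If nothing is missing, let $\widehat G\equiv1$.
\State Output $\hX_s\pm\widehat q$ for $s\in\miss$, with $\widehat q$ from \eqref{eq:qhat}.
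\end{algorithmic}
\end{algorithm}

\begin{remark}[Running Time]\label{rmk:time}
The algorithm solves $O(n)$ problems. Each minimizes a convex function with a polynomially bounded Lipschitz constant over a box. Each objective is evaluated by a semidefinite program of polynomial size, and $\dn{\cdot}$ lies between $\fn{\cdot}$ and $\sqrt n\fn{\cdot}$ (Lemma~\ref{lem:norm}). The ellipsoid method \citep{gls} therefore gives a running time polynomial in $n$, apart from one call to the completion algorithm. The exponent does not depend on $r$.
\end{remark}

\section{Theoretical Results}\label{sec:theory}
\subsection{Coverage Guarantee in Polynomial Time}

\begin{theorem}\label{thm:upper}
For every law in $\mathcal P(\rho,r,\xi)$, every tensor $\tX$ and every completion algorithm, Algorithm~\ref{alg} satisfies
\[
\E[\Err]\le C\,\frac{r^2D\log^3n}{m}.
\]
\end{theorem}

By Proposition~\ref{prop:cdf}, this bounds the realized coverage error at all levels $\alpha$ at once. For a cubical tensor in Example~\ref{ex:ising} at fixed rank, the bound is $O(d^{-K/2}\log^3d)$. The proof uses the following guarantee for Step I.

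\begin{proposition}\label{prop:fit}
In a stratum that is not rare, with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:fit}
\fn{\hL-\tL}+\fn{\wL-\tL}\le Cr\psi/\kappa.
\end{equation}
\end{proposition}

\begin{remark}[Estimating the Ising Parameter]
In Example~\ref{ex:ising} with $h(x)=x/2$, the tensor $\tB$ is the average of $\tL^\sigma$ over the all-zero and all-one patterns. Proposition~\ref{prop:fit} thus estimates $\tB$ from one mask, in polynomial time and at any fixed temperature, with mean squared error $O(r^2D\log^3n/n)$.
\end{remark}

\subsection{Matching Lower Bound}
An instance of noisy $K$-XOR consists of $M$ independent, uniformly random $K$-subsets of $[N]$, each with a label in $\{\pm1\}$. Under the null, the labels are fair coins. Under the planted law there is a uniform $x\in\{\pm1\}^N$, and the label of a subset $I$ equals $\prod_{i\in I}x_i$ with probability $(1+\varepsilon)/2$, independently.

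\begin{conjecture}[Noisy XOR]\label{conj}
Fix $K\ge3$. Let $M\asymp N^{u}$ and $\varepsilon\asymp N^{-v}$, with $0<u\le K$, $v\ge0$ and $\varepsilon\le1/2$. If $u-2v<K/2$, no randomized polynomial-time test distinguishes the two laws with both error probabilities tending to zero.
\end{conjecture}

This is the standard conjectured threshold $M\varepsilon^2\approx N^{K/2}$; see \citet[Section 2.1]{bresler}. Its endpoints are the usual hardness assumptions for XOR with constant noise and for tensor PCA.

Take $d_1=\cdots=d_K=d\to\infty$ and $m=n^a$ with fixed $a\in(0,1]$. Fix $\alpha\in(0,1)$, and let the completion be $\hX=0$. A \emph{procedure} is any randomized map from the observed data to intervals $(C_s)_{s\in\miss}$. We say that it \emph{attains} $\Delta$ if its output is $\Delta$-calibrated with inflation $n$, with probability tending to one, uniformly over $\tX$ and over the Bernoulli models in $\mathcal P(\rho,2,2)$.

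\begin{theorem}\label{thm:lower}
Let $c_\alpha=\alpha(1-\alpha)^2/40$.
\begin{enumerate}
\item[(a)] No procedure attains $\Delta=O(n^{-1/2})$, even if it is given the law of the mask.
\item[(b)] If $K=2$, no procedure attains $\Delta=c_\alpha\min\{1,d/m\}$.
\item[(c)] If $K\ge3$ and Conjecture~\ref{conj} holds, then for every $\delta>0$ no polynomial-time procedure attains $\Delta=c_\alpha\min\{1,n^{1/2-\delta}/m\}$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:upper} and Markov's inequality, Algorithm~\ref{alg} attains every $\Delta\gg n^{1/2}\log^3n/m$, and it does so with inflation $1$. The exponents therefore match for all $a$.

\begin{remark}[Source of the Hardness]
In the hard instances, $\tX$ is symmetric noise without ties, whose scale depends on the missing propensity. This resembles the adversarial noise in the simulations of \citet{sunchen}. The zero tensor is the exact mean, so there is no signal to complete. For $a<1/2$, part (c) needs the conjecture only with constant noise. It then says that an efficient procedure must either lose a constant amount of coverage or return intervals $n$ times too long.
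\end{remark}

\subsection{The Statistical--Computational Gap}

\begin{proposition}\label{prop:search}
In the setting of Theorem~\ref{thm:upper}, a version of Algorithm~\ref{alg} that searches over a net of low-rank tensors satisfies
\[
\E[\Err]\lesssim\sqrt{\frac{\log n}{m}}+\frac{r^2\bar d\log n}{m}.
\]
\end{proposition}

For fixed rank, $K\ge3$ and $1/K<a<1$, this is polynomially smaller than the barrier in Theorem~\ref{thm:lower}(c) with small $\delta$. For example, take $K=3$ and assume the conjecture. With $m=d^{5/4}$, exhaustive search is consistent and no efficient procedure is. With $m=d^2$, exhaustive search has error about $d^{-1}$, while the best efficient error is about $d^{-1/2}$. The gap closes at $m=d^3$.

\section{Conclusion}\label{sec:conclusion}
In this paper, we identify $d^{K/2}/m$ as the polynomial-time coverage error of conformalized tensor completion under an unknown low-rank mask. Local dependence does not change the exponent at any fixed temperature. The upper bound is unconditional, and so are the lower bounds for matrices and for dense sampling. The remaining lower bound rests on the noisy XOR conjecture.

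The results have two main limitations. First, the semidefinite programs are too large for tensors of practical size, and the constants grow exponentially with $\xi$ and $|\mathbb O|$. We have not run experiments. Second, the lower bound concerns realized coverage at fixed rank. It does not show that the factor $r^2\log^3n$ is necessary, and it does not address coverage that holds only on average over masks.

\begin{thebibliography}{99}\small
\bibitem[Aubrun(2012)]{aubrun} Aubrun, G. (2012). Partial transposition of random states and non-centered semicircular distributions. \emph{Random Matrices Theory Appl.} 1.
\bibitem[Barak and Moitra(2016)]{barak} Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}.
\bibitem[Besag(1974)]{besag} Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{J. R. Stat. Soc. B} 36.
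\bibitem[Bhattacharyya and Barber(2024)]{group} Bhattacharyya, A. and Barber, R. F. (2024). Group-weighted conformal prediction. arXiv:2401.17452.
\bibitem[Bresler and Harbuzova(2026)]{bresler} Bresler, G. and Harbuzova, A. (2026). Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.
\bibitem[Chen et al.(2012)]{cgt} Chen, R. Y., Gittens, A. and Tropp, J. A. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. \emph{Inf. Inference} 1.
\bibitem[Dagan et al.(2021)]{dagan} Dagan, Y., Daskalakis, C., Dikkala, N. and Kandiros, A. V. (2021). Learning Ising models from one or multiple samples. \emph{STOC}.
\bibitem[De Lathauwer et al.(2000)]{hosvd} De Lathauwer, L., De Moor, B. and Vandewalle, J. (2000). A multilinear singular value decomposition. \emph{SIAM J. Matrix Anal. Appl.} 21.
\bibitem[Foster and Risteski(2019)]{foster} Foster, D. J. and Risteski, A. (2019). Sum-of-squares meets square loss: fast rates for agnostic tensor completion. \emph{COLT}.
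\bibitem[Gr\"otschel et al.(1988)]{gls} Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\bibitem[Gui et al.(2023)]{gui} Gui, Y., Barber, R. F. and Ma, C. (2023). Conformalized matrix completion. \emph{NeurIPS}.
\bibitem[Kunisky et al.(2019)]{kwb} Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\bibitem[Ledoux and Talagrand(1991)]{lt} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Lunde et al.(2026)]{lunde} Lunde, R., Yang, M., Levina, E. and Zhu, J. (2026). Conformal prediction for dyadic regression under complex missingness. arXiv:2606.11136.
\bibitem[Ma and Xia(2024)]{maxia} Ma, W. and Xia, D. (2024). Statistical inference in tensor completion: optimal uncertainty quantification and statistical-to-computational gaps. arXiv preprint.
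\bibitem[Oseledets(2011)]{oseledets} Oseledets, I. V. (2011). Tensor-train decomposition. \emph{SIAM J. Sci. Comput.} 33.
\bibitem[Paschalidis et al.(2026)]{paschalidis} Paschalidis, P., Daskalakis, C. and Shah, D. (2026). Causal inference for sequential settings under interference and latent confounding. arXiv:2607.14940.
\bibitem[Peres(1996)]{peres} Peres, A. (1996). Separability criterion for density matrices. \emph{Phys. Rev. Lett.} 77.
\bibitem[Robins et al.(1994)]{rrz} Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89.
\bibitem[Robins et al.(2009)]{robins09} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.
\bibitem[Sun and Chen(2024)]{sunchen} Sun, H. and Chen, Y. (2024). Conformalized tensor completion with Riemannian optimization. arXiv:2405.00581.
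\bibitem[Tibshirani et al.(2019)]{tibshirani} Tibshirani, R. J., Barber, R. F., Cand\`es, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. \emph{NeurIPS}.
\bibitem[Verchand et al.(2026)]{verchand} Verchand, K. A., Pensia, A., Haque, S. and Kuditipudi, R. (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.
\bibitem[Vovk et al.(2005)]{vovk} Vovk, V., Gammerman, A. and Shafer, G. (2005). \emph{Algorithmic Learning in a Random World}. Springer.
\bibitem[Wang and Shah(2020)]{wangshah} Wang, Y. and Shah, R. D. (2020). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661.
\bibitem[Yang et al.(2024)]{yang} Yang, Y., Kuchibhotla, A. K. and Tchetgen Tchetgen, E. (2024). Doubly robust calibration of prediction sets under covariate shift. \emph{J. R. Stat. Soc. B} 86.
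\end{thebibliography}

\newpage
\appendix
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
Section~\ref{app:proofs} proves the results of the paper. Section~\ref{app:lemmas} states the published inequalities that the proofs use.

\section{Proofs of Theorems and Propositions}\label{app:proofs}
Put $p=\lceil\log n\rceil$ and write $\E_t[V]=(\E|V|^t)^{1/t}$. We use two elementary facts. First, $\Prob(|V|>e^3\E_p[V])\le n^{-3}$. Second, for at most $n+1$ variables, $\E_p[\max_j|V_j|]\lesssim\max_j\E_p[V_j]$. Throughout, $\zeta$ is a tensor of independent fair signs, independent of everything else.

\subsection{Proof of Proposition~\ref{prop:cdf}}
\begin{proof}
If $\widehat q=\infty$, the coverage is one. Otherwise $G(\widehat q)\ge\widehat G(\widehat q)-\Err\ge1-\alpha-\Err$. If $\tau=q^*(1-\alpha+\Err)$ is finite, then $\widehat G(\tau)\ge1-\alpha$, so $\widehat q\le\tau$. Finally, $G(\tau)<1-\alpha+\Err$ for all $\tau<\widehat q$, and the jumps of $G$ have size $1/|\miss|$ when the scores are distinct.
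\end{proof}

\subsection{Conditional Independence within a Stratum}
Fix a stratum. The \emph{block} of $s\in\setS'$ consists of the spins $\tW_s$ and $\sigma(s)$, including dummies. We generate the split from independent coins, one for each site. Let $\mathcal H$ be generated by the spins outside all the blocks. Let $\mathcal G$ be generated by $\setS_{tr}$, the dummies and the spins outside $\setS'$.

\begin{lemma}\label{lem:indep}
\begin{enumerate}
\item[(a)] Given $\mathcal H$, the triples (block, coin, label) of the sites $s\in\setS'$ are independent. Moreover, $\Prob(s\in\Omega\mid\mathcal H)\asymp\kappa/\rho$ and $\Prob(\tW_s=1\mid s\in\Omega,\mathcal H)=\pi_s\asymp\rho$.
\item[(b)] The set $\Omega$ and all scores are $\mathcal G$-measurable. Given $\mathcal G$, the spins $(\tW_s)_{s\in\Omega}$ are independent $\mathrm{Bernoulli}(\pi_s)$ variables, independent of the labels.
\end{enumerate}
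\end{lemma}

\begin{proof}
Two sites of $\setS'$ differ by at least $3w+1$ in some coordinate. Their blocks are therefore disjoint, and no site of one is a neighbor of a site of the other. Given $\mathcal H$, the conditional odds \eqref{eq:model} of any spin depend only on its own block. A positive law is determined by these odds, so the blocks are independent.

Changing one spin from $0$ to $1$ multiplies the probability of a block configuration by a factor in $[\rho e^{-\xi},\rho e^{\xi}]$. Blocks have bounded size and $\rho\le1$, so a configuration with $j$ ones has conditional probability $\asymp\rho^j$. The event $s\notin\setS_{tr}$ has probability $1$ if $\tW_s=0$ and probability $1-q$ if $\tW_s=1$. Hence $\Prob(s\in\Omega\mid\mathcal H)\asymp\rho^{|\sigma|}$, and the odds of $\tW_s=1$ on this event are $\lambda e^{\tL_s}$. This proves (a).

For (b), the scores are functions of $\setS_{tr}$, and all neighbors of $\setS'$ lie outside $\setS'$. Given the outside spins, the spins in $\setS'$ are therefore independent. Conditioning further on $\setS_{tr}$ preserves independence and multiplies the odds at each non-training site by $1-q$.
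\end{proof}

\subsection{Properties of the Semidefinite Norm}
For a $D_1\times D_2\times D_3$ tensor $\tZ$, let $\mZ_j=(\tZ_{ijl})_{i,l}$ be its $j$th slice, let $\vz_j$ be the vectorized slice, and put $\mY_j=(\vz_j\vz_j^\top)^{\pt}$.

\begin{lemma}\label{lem:norm}
Formula \eqref{eq:norm} defines a norm with the following properties.
\begin{enumerate}
\item[(a)] $\fn{\tA}\le\dn{\tA}\le\sum_s|\tA_s|$.
\item[(b)] If the first and third unfoldings of $\tA$ have rank at most $2r$, then $\dn{\tA}\le2r\fn{\tA}$.
\item[(c)] $(\du{\tZ})^2\le\|\sum_j\mY_j\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constraints define a convex cone that is invariant under $\tA\mapsto-\tA$. Dropping the last constraint gives the matrix nuclear norm, which dominates $\fn{\tA}$. So $\dn{\cdot}$ is a norm. For unit vectors $\mathbf u,\mathbf v,\mathbf w$, the choice $\mM=\mathbf u\mathbf u^\top\otimes\mathbf w\mathbf w^\top=\mM^{\pt}$ and $\mQ=\mathbf v\mathbf v^\top$ shows that the outer product satisfies $\dn{\mathbf u\circ\mathbf v\circ\mathbf w}\le1$. This gives (a).

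For (b), write $\tA=\sum_{i,l}\mathbf u_i\circ\mathbf v_{il}\circ\mathbf w_l$, where $(\mathbf u_i)$ and $(\mathbf w_l)$ are orthonormal families of size at most $2r$. Then $\dn{\tA}\le\sum_{i,l}\|\mathbf v_{il}\|_2\le2r\fn{\tA}$.

For (c), let $(\mM,\mQ)$ be feasible for $\tA$. Positive semidefiniteness of the block matrix and Cauchy--Schwarz give
\[
\langle\tZ,\tA\rangle\le\sum_j(\vz_j^\top\mM\vz_j)^{1/2}\mQ_{jj}^{1/2}\le\Bigl\langle\mM,\sum_j\vz_j\vz_j^\top\Bigr\rangle^{1/2}(\tr\mQ)^{1/2}.
\]
Partial transposition preserves traces and inner products, and $\mM^{\pt}\succeq0$. The inner product on the right is thus $\langle\mM^{\pt},\sum_j\mY_j\rangle\le\|\sum_j\mY_j\|\tr\mM$. The arithmetic--geometric mean inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\mathbb T\subset\setS'$ contain each site independently with probability at most $u$. Then $\E_p[\du{\zeta\one_{\mathbb T}}]\lesssim\sqrt{uD+1}\,\log^{3/2}n$.
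\end{lemma}

\begin{proof}
Let $\tZ=\zeta\one_{\mathbb T}$. The matrices $\mY_j$ are independent and symmetric, with entries $[\mY_j]_{(i,l),(i',l')}=\tZ_{ijl'}\tZ_{i'jl}$. Multiplying out gives
\[
\mY_j^2=(\mZ_j\mZ_j^\top)\otimes(\mZ_j^\top\mZ_j),\qquad\text{so}\qquad\|\mY_j\|=\|\mZ_j\|^2.
\]
The matrix $\E\mY_j$ is diagonal with entries in $[0,u]$, so $\|\sum_j\E\mY_j\|\le uD$. The law of $\mZ_j$ is invariant under a sign change of any row or column, so $\E\mY_j^2$ is also diagonal. Its $(i,l)$ entry is the expected product of the numbers of nonzero entries in row $i$ and column $l$, which is at most $u^2D_1D_3+u$. Hence
\[
\Bigl\|\sum_j\E\mY_j^2\Bigr\|\le u^2n+uD\le(uD+1)^2.
\]
The symmetric dilation of $\mZ_j$ is a sum of independent centered matrices of norm at most $1$, one for each entry, with total variance at most $uD$. Lemma~\ref{lem:rosenthal} gives $\E_{2p}[\|\mZ_j\|]\lesssim\sqrt{uD\log n}+\log n$. Therefore $\E_p[\max_j\|\mY_j\|]\lesssim(uD+1)\log^2n$. A second application of Lemma~\ref{lem:rosenthal} yields $\E_p[\|\sum_j\mY_j\|]\lesssim(uD+1)\log^3n$. Now apply Lemma~\ref{lem:norm}(c).
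\end{proof}

In a stratum that is not rare, $\kappa D\ge1$. Applying Lemma~\ref{lem:noise} given $\mathcal H$, with $u\asymp\kappa$ and with $u\asymp\kappa/\rho$, we obtain
\begin{equation}\label{eq:noise}
\E_p\bigl[\du{\zeta\tW\one_\Omega}\bigr]\lesssim\psi,\qquad\rho\,\E_p\bigl[\du{\zeta\one_\Omega}\bigr]\lesssim\psi.
\end{equation}
These bounds hold both conditionally on $\mathcal H$ and unconditionally.

\subsection{Proof of Proposition~\ref{prop:fit}}
\begin{proof}
We first show that, with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:curv}
\ell(\tA)-\ell(\tL)\ge c\kappa\fn{\tA-\tL}^2-C\psi\bigl(\dn{\tA-\tL}+1\bigr)\quad\text{for all }\|\tA\|_\infty\le\xi.
\end{equation}
Condition on $\mathcal H$ and put $\tE=\tA-\tL$. The second derivative of $\log(1+\lambda e^x)$ is $\asymp\rho$ on $[-\xi,\xi]$, so
\begin{equation}\label{eq:taylor}
\ell(\tA)-\ell(\tL)\ge-\langle(\tW-\pi)\one_{\Omega_1},\tE\rangle+c\rho\|\tE\|_{\Omega_1}^2.
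\end{equation}
By Lemma~\ref{lem:indep}(a), the tensor $(\tW-\pi)\one_{\Omega_1}$ has independent centered entries. Lemma~\ref{lem:sym}(i), (ii) and \eqref{eq:noise} give $\E_p[\du{(\tW-\pi)\one_{\Omega_1}}]\lesssim\psi$.

For the quadratic term, let $\nu_s=\Prob(s\in\Omega_1\mid\mathcal H)\asymp\kappa/\rho$ and
\[
V(t)=\sup\Bigl\{\rho\,\Bigl|\sum_{s\in\setS'}(\one\{s\in\Omega_1\}-\nu_s)\tE_s^2\Bigr|:\ \dn{\tE}\le t,\ \|\tE\|_\infty\le2\xi\Bigr\}.
\]
The square is $4\xi$-Lipschitz on $[-2\xi,2\xi]$. Lemma~\ref{lem:sym} therefore gives $\E_p[V(t)]\lesssim t\rho\,\E_p[\du{\zeta\one_\Omega}]\lesssim t\psi$. Since $\dn{\tE}\le2\xi n$, it suffices to consider $O(\log n)$ values $t=1,2,4,\ldots$. With probability $1-O(n^{-2})$, we have $V(t)\lesssim t\psi$ for all of them, and also $\du{(\tW-\pi)\one_{\Omega_1}}\lesssim\psi$. Inserting these bounds in \eqref{eq:taylor} proves \eqref{eq:curv}.

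The rest of the argument is deterministic on this event. Take $C_0$ at least the constant $C$ in \eqref{eq:curv}, and let $\tE=\hL_{i+1}-\tL$. The tensor $\tL$ is feasible in \eqref{eq:prox}, so
\[
\ell(\hL_{i+1})-\ell(\tL)\le\Lambda\dn{\tL-\wL_i}-\Lambda\dn{\hL_{i+1}-\wL_i}+1\le2\Lambda\dn{\tL-\wL_i}-\Lambda\dn{\tE}+1.
\]
Combining this with \eqref{eq:curv} removes $\dn{\tE}$. Lemma~\ref{lem:norm}(b) applies to $\tL-\wL_i$, and we obtain
\begin{equation}\label{eq:rec}
c\kappa\fn{\tE}^2\le4r\Lambda\fn{\tL-\wL_i}+2\Lambda.
\end{equation}
By the Eckart--Young theorem, each of the two projections in $\Pi_r$ moves $\hL_{i+1}$ by at most $\fn{\tE}$. Their composition moves it by at most $2\fn{\tE}$, so $\fn{\wL_{i+1}-\tL}\le3\fn{\tE}$.

Put $e_*=\max\{54/c,\xi\}\,r\Lambda/\kappa\ge\xi$ and $e_i=\max\{\fn{\wL_i-\tL},e_*\}$. Then \eqref{eq:rec} gives $3\fn{\tE}\le\sqrt{e_*e_i}$, and hence $e_{i+1}\le\sqrt{e_*e_i}$. Since $e_0\le ne_*$, both iterates of round $i$ are within $n^{2^{-i}}e_*$ of $\tL$. At the last round this is at most $2e_*\asymp r\psi/\kappa$.
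\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Fix a stratum that is not rare and one rotation of the folds. Let $\mathcal E$ be the event \eqref{eq:fit}. As $\tau$ varies, $f$ takes at most $n+1$ values. We index them by the order statistics of the scores, so each is a function of $\setS_{tr}$. Let $\mathcal F$ be generated by $\mathcal G$, the labels and the spins in $\Omega_1\cup\Omega_2$. Then $f$, $\hL$, $\wL$ and $\widehat\mu$ are $\mathcal F$-measurable. Given $\mathcal F$, the spins in $\Omega_3$ are independent $\mathrm{Bernoulli}(\pi_s)$ variables.

\emph{Decomposition.} Since $\lambda(1-\pi)=\pi\omega$,
\[
\lambda(\widehat F-F)=\sum_{\Omega_3}(f-\widehat\mu)\bigl[\tW\widetilde\omega-\lambda(1-\tW)\bigr]=\sum_{\Omega_3}(f-\widehat\mu)\bigl[(\tW-\pi)(\widetilde\omega+\lambda)+\pi(\widetilde\omega-\omega)\bigr].
\]
Both $\hL$ and $\tL$ are bounded by $\xi$, and $\omega=\widehat\omega e^{\hL-\tL}$. Hence, entrywise,
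\[
\widetilde\omega-\omega=\widehat\omega(\tL-\wL)+O\bigl((\hL-\tL)^2\bigr),\qquad|\widehat\pi-\pi|\lesssim\rho|\hL-\tL|.
\]
The tensor $\mu^*=\pi f/\widehat\pi$ is feasible in \eqref{eq:balance}, because $\pi/\widehat\pi\le e^{2\xi}$. Also $(f-\widehat\mu)\pi=\widehat\pi(\mu^*-\widehat\mu)+\widehat\mu(\widehat\pi-\pi)$. It follows that $\lambda(\widehat F-F)=T_1+T_2+T_3$, where
\begin{equation}\label{eq:decomp}
\begin{aligned}
T_1&=\sum_{\Omega_3}(f-\widehat\mu)(\widetilde\omega+\lambda)(\tW-\pi),\\
T_2&=\langle\tZ(\mu^*)-\tZ(\widehat\mu),\ \tL-\wL\rangle,\\
|T_3|&\lesssim\rho\|\hL-\tL\|_{\Omega_3}^2+\rho\|\wL-\tL\|_{\Omega_3}^2.
\end{aligned}
\end{equation}

\emph{The term $T_1$.} The retraction is a composition of orthogonal projections, so $\fn{\wL}\le\fn{\hL}\le\xi\sqrt n$. The coefficients of $\tW-\pi$ in $T_1$ thus have Euclidean norm $O(\sqrt n)$, and they are $\mathcal F$-measurable. Hoeffding's inequality and a union bound over the values of $f$ give $\E\sup_\tau|T_1|\lesssim\sqrt{n\log n}$.

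\emph{The term $T_2$.} For each value of $f$, we have $\tZ(\mu^*)=\E[\tZ'\mid\mathcal F]$ with
\[
\tZ'=\widehat\omega f\tW(\one_{\Omega_3}-\one_{\Omega_2}).
\]
Now condition instead on the whole mask, the dummies, $\setS_{tr}$ and the set $\{s:J_s=1\}$. This fixes $\widehat\omega$ and $f$, while the remaining labels are fair coins. So $\tZ'$ consists of independent signs times fixed coefficients that are bounded by $e^\xi\tW\one_\Omega$. Jensen's inequality, Lemma~\ref{lem:sym}(ii) and \eqref{eq:noise} give
\[
\E_p[\du{\tZ(\mu^*)}]\le\E_p[\du{\tZ'}]\lesssim\psi,\qquad\text{and hence}\qquad\E\sup_\tau\du{\tZ(\mu^*)}\lesssim\psi.
\]
By \eqref{eq:balance}, $\du{\tZ(\widehat\mu)}\le\du{\tZ(\mu^*)}+1$. On $\mathcal E$, Lemma~\ref{lem:norm}(b) gives $\dn{\tL-\wL}\lesssim r^2\psi/\kappa$. Therefore $\E[\one_{\mathcal E}\sup_\tau|T_2|]\lesssim r^2\psi^2/\kappa$.

\emph{The term $T_3$.} Condition on $\mathcal H$, all labels, and the blocks and coins of the sites of $\setS'$ with label $1$. This fixes $\hL$, $\wL$ and $\mathcal E$. By Lemma~\ref{lem:indep}(a), each site belongs to $\Omega_3$ with conditional probability $O(\kappa/\rho)$. Hence $\E[\one_{\mathcal E}\sup_\tau|T_3|]\lesssim\kappa(r\psi/\kappa)^2=r^2\psi^2/\kappa$.

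\emph{Summation.} We have $\psi^2/\kappa=D\log^3n$ for every pattern, and $\sqrt n\le D$. Thus
\[
\E\Bigl[\one_{\mathcal E}\sup_\tau|\widehat F-F|\Bigr]\lesssim r^2D\log^3n/\rho.
\]
Omitting a rare stratum changes the total count by at most $|\Omega|$, and $\E|\Omega|\lesssim n\kappa/\rho\le n/(D\rho)\le D/\rho$. The true counts of all strata and folds add up to $|\miss|G$.

By \eqref{eq:model}, every entry is missing with conditional probability at least $(1+e^\xi)^{-1}$ given the others. Stochastic domination by a binomial variable from below gives $|\miss|\ge cn$ with probability at least $1-e^{-cn}$. This event and all the events $\mathcal E$ hold together with probability $1-O(n^{-2})$, and $\Err\le1$ always. Summing the $O(1)$ bounds and dividing by $cn$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
The construction perturbs the propensity and the law of the data in the same hidden direction, as in \citet{robins09}. Here that direction is a rank-one sign tensor.

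\begin{proof}
We use random tensors with entries of two types. A \emph{small} entry is uniform on $[-1,1]$, and a \emph{large} entry is uniform on $\{x:1<|x|\le1+n^4\}$. Let $\phi$ be the fraction of large entries among the missing ones. Call an output \emph{short} if its mean half-length is at most $n$. For $\Delta\ge n^{-1/2}$, a procedure that attains $\Delta$ satisfies the following two implications, outside an event of probability $o(1)$:
\begin{equation}\label{eq:dichotomy}
\phi\le\alpha-\Delta\ \Longrightarrow\ \text{short},\qquad\qquad\phi\ge\alpha+2\Delta\ \Longrightarrow\ \text{not short}.
\end{equation}
The first holds because $q^*(1-\alpha+\Delta)\le1$ in that case. For the second, condition on the observed data, the output and all types. The missing large entries are still uniform. For a short output, the expected fraction of missing entries that are both large and covered is therefore at most $n^{-3}$. Its coverage is thus at most $1-\phi+o_{\Prob}(\Delta)$.

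\emph{Part (a).} Definition~\ref{def:cal} weakens as $\Delta$ grows, so we may take $\Delta=An^{-1/2}$ for a fixed $A\ge1$. Observe the entries independently with odds $\rho$, and make each entry large independently with probability $\alpha$. Given the observed data and the output, $|\miss|\phi$ is $\mathrm{Binomial}(|\miss|,\alpha)$, and $|\miss|\asymp n$ with probability $1-o(1)$. By the central limit theorem, both premises in \eqref{eq:dichotomy} have conditional probability bounded away from zero. Whether or not the output is short, one implication then fails with probability bounded away from zero. This is a contradiction.

\emph{A testing problem.} We treat (b) and (c) together, with $\delta=0$ in (b). Since $\Delta$ is a constant times a power of $n$, part (a) lets us assume that $\Delta\sqrt n\to\infty$. Put
\[
\varepsilon^2=\tfrac14\min\{1,n^{1/2-\delta}/m\},\quad b=\alpha-2\Delta,\quad\theta=(1-b)\rho,\quad\eta=(1-b)\varepsilon.
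\]
Then $b\ge\alpha/2$, $\eta\le1/2$, and $b\eta^2\ge\alpha(1-\alpha)^2\varepsilon^2/2=5\Delta$. Given a tensor $z$, let $Y_s\sim\mathrm{Poisson}(\theta(1+\varepsilon z_s))$ independently. Under the null, $z=0$. Under the planted law, $z=\mathbf x_1\circ\cdots\circ\mathbf x_K$ for independent uniform $\mathbf x_k\in\{\pm1\}^d$. We show that a procedure attaining $\Delta$ yields a test between these laws of $Y$ whose errors tend to zero.

Draw independent $Y'_s\sim\mathrm{Poisson}(b\rho)$ and set $\tW_s=\one\{Y_s+Y'_s>0\}$. At each observed site, draw a large value with probability $Y'_s/(Y_s+Y'_s)$ and a small value otherwise. By Poisson splitting,
\[
\Prob(\tW_s=0\mid z)=e^{-\rho(1+\eta z_s)},\qquad\Prob(\text{large}\mid\tW_s=1,z)=b_s:=\frac{b}{1+\eta z_s}.
\]
For the analysis, also fill in each missing entry, making it large with probability $b_s$. Given $z$, the tensor $\tX$ is then independent of $\tW$. The mask satisfies \eqref{eq:model} with
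\[
\tL_s=\log\bigl[(e^{\rho(1+\eta z_s)}-1)/\rho\bigr]\in\bigl[-\log2,\ \log(e^{3/2}-1)\bigr]\subset[-2,2].
\]
The entries of $z$ take at most two values, so $\tL$ is an affine function of $z$ and has TT-rank at most $2$. The guarantee of the procedure therefore applies conditionally on $(z,\tX)$.

Under the null, $\phi=\alpha-2\Delta+O_{\Prob}(n^{-1/2})$. Under the planted law, $\E(\sum_sz_s)^2=n$, so each sign occupies a fraction $1/2+O_{\Prob}(n^{-1/2})$ of the sites. Sites with $z_s=-1$ are more likely to be missing, and they have the larger $b_s$. Chebyshev's inequality given $z$ now yields
\[
\phi\ge\frac12\Bigl(\frac b{1-\eta}+\frac b{1+\eta}\Bigr)-O_{\Prob}(n^{-1/2})\ge b+b\eta^2-o_{\Prob}(\Delta)\ge\alpha+3\Delta-o_{\Prob}(\Delta).
\]
By \eqref{eq:dichotomy}, the test that accepts the null exactly when the output is short has both errors tending to zero.

\emph{Part (b).} Let $\mathcal R$ be the likelihood ratio of the planted law of $Y$ to the null law, and let $z'$ be an independent copy of the planted $z$. The Poisson generating function gives
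\begin{equation}\label{eq:second}
\E_{\mathrm{null}}\mathcal R^2=\E\exp\bigl(\theta\varepsilon^2\langle z,z'\rangle\bigr)=\sum_{t\ge0}\frac{(\theta\varepsilon^2)^t}{t!}\,\E\langle z,z'\rangle^t.
\end{equation}
The overlap $\langle z,z'\rangle$ is a product of $K$ independent sums of $d$ fair signs. Its odd moments vanish, and for even $t$ its $t$th moment is at most $((t-1)!!)^Kn^{t/2}$. We have $((t-1)!!)^2\le t!$, $(t-1)!!\le t^{t/2}$ and $\theta\varepsilon^2\sqrt n\le n^{-\delta}/4$. So for $t\ge1$ the $t$th term is at most
\begin{equation}\label{eq:term}
\bigl(n^{-\delta}t^{K/2-1}/4\bigr)^t.
\end{equation}
For $K=2$ and $\delta=0$, the sum is at most $4/3$. By Cauchy--Schwarz, an event whose null probability tends to zero then has planted probability tending to zero. This contradicts the existence of the test.

\emph{Part (c).} It remains to generate $Y$ from noisy $K$-XOR. Take $N=Kd$ and divide the variables into $K$ groups of size $d$. The subsets with one variable in each group correspond to the sites $s$. They form a fraction $\gamma=d^K/\binom{Kd}{K}\asymp1$ of all subsets. Take $M=\lceil4m/\gamma\rceil$ equations, and use the first $M'$ of them, where $M'\sim\mathrm{Poisson}(2\theta n/\gamma)$. With probability $1-o(1)$ we have $M'\le M$.

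Let $Y_s$ count the used equations on $s$ with label $+1$. Up to total variation distance $o(1)$, this $Y$ has the null or the planted law, according to the XOR instance. All the sampling can be done to polynomial precision in polynomial time. Finally, $M\varepsilon^2=O(N^{K/2-K\delta})$. A polynomial-time procedure attaining $\Delta$ would therefore contradict Conjecture~\ref{conj}.
\end{proof}

\begin{remark}[Low-degree Evidence]
Expanding $\mathcal R$ in Charlier polynomials shows that the terms $t\le t_0$ of \eqref{eq:second} add up to the squared norm of its projection onto polynomials of degree at most $t_0$. By \eqref{eq:term}, this norm stays bounded up to degree $n^{2\delta/(K-2)}$. The testing problem in (c) is thus unconditionally hard in the low-degree sense of \citet{kwb}.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:search}}
\begin{proof}
Put $H=r^2\bar d\log n$. A tensor with TT-rank at most $r$ and max-norm at most $\xi$ has a left-orthogonal TT representation with at most $r^2\bar d$ parameters \citep{oseledets}, each bounded by $\xi\sqrt n$. On this range, its entries are $n^{O(1)}$-Lipschitz functions of the parameters. Rounding the parameters and clipping the entries to $[-\xi,\xi]$ gives a set $\mathbb N$ with $\log|\mathbb N|\lesssim H$ that contains some $\tL^\circ$ with $\|\tL^\circ-\tL\|_\infty\le1/n$.

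We change Algorithm~\ref{alg} in three ways. We keep the rare strata. In Step I, we take $\hL=\wL=\argmin_{\mathbb N}\ell$. In Step II, we replace $\du{\cdot}$ by
\[
\Phi(\tZ)=\max_{\tA\in\mathbb N}\bigl\{|\langle\tZ,\tA-\hL\rangle|-\rho\|\tA-\hL\|_\Omega^2\bigr\}.
\]
The decomposition \eqref{eq:decomp} is unchanged. Each bound below holds with probability $1-O(n^{-2})$, by Bernstein's inequality and a union bound over $\mathbb N$ and the values of $f$.

Given $\mathcal G$, the difference $\ell(\tA)-\ell(\tL)$ is a sum over $s\in\Omega$ of independent bounded terms. Its mean is at least $c\rho\|\tA-\tL\|_\Omega^2$, and its variance is at most $C\rho\|\tA-\tL\|_\Omega^2$. So it is at least $(c/2)\rho\|\tA-\tL\|_\Omega^2-O(H)$ for all $\tA\in\mathbb N$. Since $\ell(\hL)\le\ell(\tL^\circ)\le\ell(\tL)+1$, we obtain $\rho\|\hL-\tL\|_\Omega^2\lesssim H$. Hence $|T_3|\lesssim H$.

Given $\mathcal G$, the set $\Omega_1$ and its spins, the tensor $\tZ(\mu^*)=\widehat\omega f(\pi\one_{\Omega_3}-\tW\one_{\Omega_2})$ has independent, centered, bounded entries. They have variance $O(\rho)$ and vanish outside $\Omega$. Hence $\Phi(\tZ(\mu^*))\lesssim H$, and so $\Phi(\tZ(\widehat\mu))\lesssim H$. Take $\tA=\tL^\circ$ in both bounds. Replacing $\tL^\circ$ by $\tL$ costs $O(1)$, so $|T_2|\lesssim H$.

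Finally, $\widetilde\omega=\widehat\omega$ is now bounded. Given $\mathcal F$, the term $T_1$ is a sum of independent, centered, bounded variables with total variance $O(m)$. Thus $|T_1|\lesssim\sqrt{m\log n}+\log n$. Summing over strata and folds and dividing by $\lambda|\miss|\asymp m$, as in the proof of Theorem~\ref{thm:upper}, completes the proof.
\end{proof}

\section{Technical Lemmas}\label{app:lemmas}
The following results are quoted without proof.

\begin{lemma}[Symmetrization and contraction; Lemma 6.3 and Theorems 4.4 and 4.12 of \citet{lt}]\label{lem:sym}
Let $t\ge1$, and let $|\cdot|$ be any norm.
\begin{enumerate}
\item[(i)] For independent random vectors $V_s$, we have $\E_t[|\sum_s(V_s-\E V_s)|]\le2\,\E_t[|\sum_s\zeta_sV_s|]$.
\item[(ii)] For fixed vectors $v_s$ and scalars $a_s\in[-1,1]$, we have $\E_t[|\sum_s\zeta_sa_sv_s|]\le\E_t[|\sum_s\zeta_sv_s|]$.
\item[(iii)] For a bounded set $\mathbb U\subset\mathbb R^{\setS}$ and $1$-Lipschitz functions $\varphi_s$ with $\varphi_s(0)=0$,
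\[
\E_t\Bigl[\sup_{u\in\mathbb U}\Bigl|\sum_s\zeta_s\varphi_s(u_s)\Bigr|\Bigr]\le2\,\E_t\Bigl[\sup_{u\in\mathbb U}\Bigl|\sum_s\zeta_su_s\Bigr|\Bigr].
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Theorem A.1 of \citet{cgt}, after symmetrization]\label{lem:rosenthal}
Let $\mY_j$ be independent random symmetric matrices of size at most $2n$, and let $2\le t\le2\lceil\log n\rceil$. Then, for an absolute constant $C$,
\[
\E_t\Bigl[\Bigl\|\sum_j(\mY_j-\E\mY_j)\Bigr\|\Bigr]\le C\sqrt{\log n}\,\Bigl\|\sum_j\E\mY_j^2\Bigr\|^{1/2}+C\log n\ \E_t\bigl[\max_j\|\mY_j\|\bigr].
\]
\end{lemma}

\end{document}
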